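# One Rare Class Can Rename Many: Minimax Limits of Wildly Unsupervised Domain Adaptation under Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Wildly unsupervised domain adaptation* (WUDA) seeks a target-domain classifier from noisy source labels and unlabeled target data. Liu et al. state that WUDA is solvable in principle when each diagonal entry of the unknown transition matrix is the largest in its row or its column. We determine how far this holds for deterministic labels shared by two domains whose density ratio is at most $\Lambda$. If every class occurs in the source, the condition identifies the true labels, even when the choice between row and column varies across classes. However, one unobserved class can change the names of order $1/\gamma$ others, where $\gamma$ is the dominance gap. This effect determines the minimax target error, which we find up to constant factors in error and sample size. The result holds for $K\ge3$ classes, $\gamma\le1/12$, any class frequencies not exceeding $1/2$, and the worst hypothesis class of log-capacity $d\ge K\ln K$. For balanced classes and $n$ source examples, the error is of order $\min\{1,\Lambda d/(\gamma^3n)\}$ until $n$ reaches order $dK/\gamma^2$. It then falls to $\min\{1,\Lambda d/(\gamma^2n)\}$, the rate under row dominance. Unlabeled target data cannot improve these rates.

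**Index Terms**—label noise, transfer learning, identifiability, minimax lower bounds

## 1 Introduction

Domain adaptation uses labeled data from a source domain to classify data from a different target domain. Liu et al. [1] introduced *wildly unsupervised domain adaptation* (WUDA), in which the source labels are noisy and the target data are unlabeled, and proposed the Butterfly method for it. They assume that each diagonal entry of the noise transition matrix exceeds the other entries in its row or its column. They state, without proof, that every such problem can be solved in principle [1, Sec. 4.1].

This assumption has a narrow and a broad reading. The narrow reading requires dominance in both the row and the column, and its sufficiency is known [2]–[4]. The broad reading requires only one of the two for each class, and we call it *mixed dominance*. For two classes, mixed dominance says exactly that the two flip rates sum to less than one. This is the condition of Liu and Tao [5], whom Liu et al. cite for their assumption. We treat both readings.

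The difficulty lies in naming the classes. Suppose that a learner has already divided the data into the correct groups. Under row dominance, it names each group by its most frequent noisy label. Otherwise, the name of a group depends on the noisy labels of other groups, and some of those groups may be too rare to find.

We measure this dependence and show that it governs the optimal error.

| Dominance | Classes that one unobserved class can rename | Optimal error for balanced classes and $n\lesssim dK/\gamma^2$ |
|---|---|---|
| Row, or both row and column | $0$ | $\min\{1,\Lambda d/(\gamma^2n)\}$ |
| Column | $1$ | $\min\{1,\Lambda d/(\gamma^2n)\}$ |
| Mixed | order $\min\{K,1/\gamma\}$ | $\min\{1,\Lambda d/(\gamma^3n)\}$ |

The table is a special case of matching lower and upper bounds for general class frequencies (Theorems 2 and 5). These concern deterministic labels, a density ratio at most $\Lambda$, and the worst hypothesis class of a given capacity, under the parameter conditions (2) below.

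Two further results limit common practice. Discarding source data outside the target's support can force an expected error of $1/2$, even with infinite data (Theorem 1). Also, no validation score that averages a function of a fixed number of examples can name the classes under mixed dominance for all $K$ and $\gamma$ (Theorem 3).

## 2 Literature Review

This section reviews three lines of work: dominance conditions, identifiability, and adaptation with noisy labels.

Under row dominance, the true classifier maximizes accuracy on noisy labels [2], [3]. Gui et al. [4] justify small-loss selection when dominance holds in both rows and columns. Column dominance is the usual condition in binary classification [5]–[7]. For deterministic labels, it is also what makes the anchor-point estimator of Patrini et al. [8] choose a point of the correct class.

Mixture methods can identify classes up to a permutation [9], and diagonal dominance is commonly imposed to fix that permutation [10], [11]. Recent guarantees for estimating the transition matrix assume row dominance [12]. For stochastic clean labels, unknown noise can make the Bayes classifier unidentifiable [13]; see [14] for minimax bounds under instance-dependent noise. We therefore work with deterministic labels.

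Methods and risk bounds for adaptation from noisy sources appear in [1], [15]–[17]. To our knowledge, neither multiclass identifiability nor minimax rates under mixed dominance have been established.

## 3 Preliminary

### 3.1 Notations

- The label set is $[K]$, and $e_j$ is the $j$-th unit vector of $\mathbb R^K$.
- $P_s$ and $P_t$ are the source and target marginals on $\mathcal X$. Both domains are labeled by $f:\mathcal X\to[K]$. The target error of $h$ is $P_t(h\ne f)$.
- $Q$ is a row-stochastic matrix with rows $Q_1,\dots,Q_K$. Given $x$, the noisy label $\tilde y$ has law $Q_{f(x)}$.
- The *profile* $\pi_1\ge\dots\ge\pi_K>0$ lists the source masses of the classes in sorted order. It does not say which label has which mass.
- $M(s)$ is the total mass of the $\min\{s,K\}$ heaviest classes, with $M(0)=0$.
- $b(z)$ is the largest number of classes whose total mass is at most $z$.
- A hypothesis class $\mathcal H$ has *log-capacity* $d$ if it labels any $2n$ points in at most $e^d$ ways.

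A finite class has log-capacity $\ln|\mathcal H|$. A class of Natarajan dimension $D$ has log-capacity $D\ln(2nK^2)$. We make the usual measurability assumptions.

### 3.2 Three kinds of diagonal dominance

**Definition 1.** Fix a gap $\gamma\in(0,1]$. Class $i$ is *row-dominant* if $Q_{ii}\ge Q_{ij}+\gamma$ for all $j\ne i$. It is *column-dominant* if $Q_{ii}\ge Q_{ji}+\gamma$ for all $j\ne i$. We define three families of matrices and attach a number $\iota$ to each.

- $\mathcal Q_{\rm row}$: every class is row-dominant; $\iota=0$.
- $\mathcal Q_{\rm col}$: every class is column-dominant; $\iota=1$.
- $\mathcal Q_{\rm mix}$: every class is row-dominant or column-dominant; $\iota=\lceil1/\gamma\rceil$.

No matrix is assumed to be invertible.

## 4 WUDA under Diagonal Dominance

We first define the problem and then give an example of its main difficulty.

**Problem 1.** Fix $\mathcal H$, a family $\mathcal Q$ from Definition 1, a profile $\pi$, and $\Lambda\ge1$. An instance consists of $f\in\mathcal H$, $Q\in\mathcal Q$, a source marginal $P_s$ under which $f$ has profile $\pi$, and a target marginal $P_t\le\Lambda P_s$. Given $n$ i.i.d. source pairs $(x,\tilde y)$ and any amount of unlabeled target data, find a classifier with small target error.

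### 4.1 Nature of the problem

The answer will be expressed through

$$
\varepsilon=\frac{d}{\gamma^2n},\qquad 
\Phi(z)=\min\Big\{1,\ \Lambda\big(z+M(\iota\, b(z))\big)\Big\}.\tag{1}
$$

Informally, a learner can estimate the law of the noisy label outside a set of mass about $\varepsilon$. That set can contain $b(\varepsilon)$ whole classes. Each of them can rename about $\iota$ other classes, and the renamed classes may be the heaviest ones.

### 4.2 One class can rename many

**Theorem 1.** *Let $\gamma\le1/12$, $m=\lfloor1/(12\gamma)\rfloor$ and $K=m+2$. On $\mathcal X=\{a_1,\dots,a_m,o,r\}$ there are bijective labelings $f^0,f^1$ and matrices $Q^0\in\mathcal Q_{\rm row}$, $Q^1\in\mathcal Q_{\rm col}$ such that:*

1. *$f^0(a_i)\ne f^1(a_i)$ for every $i$;*
2. *the law of $\tilde y$ given $x$ is the same under $(f^0,Q^0)$ and $(f^1,Q^1)$ for every $x\ne r$.*

*Hence, if $P_t$ is supported on $\{a_1,\dots,a_m\}$, every learner has expected target error at least $\frac12(1-P_s(r))^n$ on one of the two instances.*

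*Proof.* Call the labels $0,1,\dots,m,*$ and put $v_t=\frac13+t\gamma$. In both instances, give $a_i$ the noisy-label law

$$
v_{2i-1}\,e_{i-1}+v_{2i}\,e_i+(1-v_{2i-1}-v_{2i})\,e_*.\tag{$\dagger$}
$$

The last coefficient is $\frac13-(4i-1)\gamma\in[0,\frac13]$. Define

$$
f^0(a_i)=i,\quad f^0(r)=0,\qquad f^1(a_i)=i-1,\quad f^1(r)=m,
$$

and $f^0(o)=f^1(o)=*$. The labels of $o$ and $r$ are never corrupted.

The matrix $Q^0$ is row-dominant because $v_{2i}=v_{2i-1}+\gamma$. Now consider $Q^1$. For $2\le i\le m$, column $i-1$ has diagonal entry $v_{2i-1}$, and its only other nonzero entry is $v_{2i-2}=v_{2i-1}-\gamma$. Column $0$ has only its diagonal entry $v_1$. Columns $m$ and $*$ have diagonal entry $1$ and other entries at most $1/2$. Thus $Q^1$ is column-dominant.

If $r$ is not sampled, the data have the same law in both instances. The two target errors of any classifier sum to at least one, which gives the bound. ∎

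**Remark 1.** Importance weighting gives $r$ weight zero, because $r$ lies outside the target's support. Any method that ignores such source examples has expected error at least $1/2$ on one of the instances, for every $n$. This holds even when $P_s$ is uniform and the weights are known exactly.

**Remark 2.** Mixed dominance cannot be waived for even one class. Give $r$ the law $(e_0+e_m+e_*)/3$ in both instances. Every other class stays dominant, and the two instances now produce identically distributed data.

## 5 Analysis of the Problem

This section gives two lower bounds. Proofs that are only sketched in the main text are completed in the Appendix.

### 5.1 Rare classes provably limit every method

We assume

$$
K\ge3,\qquad 0<\gamma\le\tfrac1{12},\qquad d\ge K\ln K,\qquad \pi_1\le\tfrac12.\tag{2}
$$

**Theorem 2.** *Assume (2), and fix $n$, $\Lambda$ and one of the three families. There is a class $\mathcal H$ with $|\mathcal H|\le e^d$ such that, for every learner, some instance of Problem 1 satisfies*

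$$
P_t(\hat h\ne f)\ \ge\ \tfrac1{144}\,\Phi(\varepsilon/384)
$$

*with probability at least $1/7$. This remains true if the learner is given $P_s$ and $P_t$.*

*Proof (sketch).* The term $z$ in (1) comes from a standard construction with swapped labels. For the second term, we attach a chain of heavy classes to each light class, as in Theorem 1.

In Theorem 1, one observation of $r$ reveals the answer. To prevent this, we let the sequence $v_t$ rise and then fall. Its two ends are then level, so a change of only $O(\gamma)$ in the light class's row shifts the names along the whole chain. We also hide the light class as a random subset of a region shared with another class, and we keep the average noisy-label law on that region fixed. Hiding a class of mass $p$ costs $O(1+\gamma^2np)$ units of log-capacity. Thus classes of total mass of order $\varepsilon$ can be hidden at once. ∎

Butterfly's generalization bound [1, Corollary 1] assumes that the fraction $\rho_{01}^t$ of wrong labels among the selected pseudo-labeled target data is $O(1/\sqrt{n_tT})$. Here $n_t$ is the target sample size and $T$ is the number of epochs. Under the broad reading, no algorithm can guarantee this.

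**Corollary 1.** *Assume (2), $\Lambda\ge1/\pi_1$ and $n\le d/(384\gamma^2\pi_K)$. There is a set of at most $e^d$ instances with $Q\in\mathcal Q_{\rm col}$ that has the following property. Every procedure that pseudo-labels the target and selects a part of positive probability satisfies, on one of these instances,*

$$
\mathbb E\,\rho_{01}^t\ \ge\ \tfrac12-e^{-3d/8}.
$$

*The set of instances does not depend on $n_t$ or $T$.*

### 5.2 Low-order scores cannot name the classes

Classifiers are often compared on noisy validation data. A *score of order $k$* has the form

$$
S(h)=\mathbb E\,s\big((h(x_1),\tilde y_1),\dots,(h(x_k),\tilde y_k)\big),
$$

where $s:([K]^2)^k\to\mathbb R$ is fixed and the source pairs are independent. Call $S$ *valid* for $\mathcal Q$ if $S(f)>S(\sigma\circ f)$ whenever $Q\in\mathcal Q$, the classes are balanced, and $\sigma\ne\mathrm{id}$ is a permutation.

Noisy accuracy has order one. It is valid for $\mathcal Q_{\rm row}$ and $\mathcal Q_{\rm col}$, since in both families $\sum_iQ_{ii}>\sum_iQ_{i\sigma(i)}$.

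**Theorem 3.** *Every score that is valid for $\mathcal Q_{\rm mix}$ has order at least*
$$L=\min\{K-1,\ \lfloor(6\gamma)^{-1/2}\rfloor\}.$$

*Proof.* We may assume $L\ge2$. Take $K$ equally likely points. Among them, $a_1,\dots,a_L$ receive labels in $\mathbb Z_L$. The others have distinct uncorrupted labels, one of which is $*$. For $j,t\in\mathbb Z_{2L}$, put

$$
v_t^{(j)}=\frac5{12}-\frac1{12}\cos\frac{\pi(t-j)}L\in\Big[\frac13,\frac12\Big].
$$

In instance $j$, give $a_i$ the law $(\dagger)$ formed from $v^{(j)}$. Its entry at $*$ lies in $[0,\frac13]$.

Adjacent terms differ by at least $\frac16\sin^2\frac{\pi}{2L}\ge\frac1{6L^2}\ge\gamma$, and the only local minimum is at $t=j$. So every other term exceeds one of its two neighbors by at least $\gamma$. One neighbor lies in the same row, and the other is the only other nonzero entry in the same column. Consequently, $f^0(a_i)=i$ gives a matrix in $\mathcal Q_{\rm mix}$ when $j$ is odd, and $f^1(a_i)=i-1$ does so when $j$ is even.

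Let $D(j)=S(f^0)-S(f^1)$ in instance $j$. Validity requires $(-1)^jD(j)<0$ for all $j$. For a score of order $k$, $D$ is a polynomial of degree at most $k$ in the numbers $v_t^{(j)}$. It is therefore a trigonometric polynomial of degree at most $k$ in $\pi j/L$. If $k<L$, then $\sum_{j\in\mathbb Z_{2L}}(-1)^jD(j)=0$, a contradiction. ∎

## 6 How to Name the Classes in Principle

The next lemma shows that chains like those above are the only obstruction.

**Lemma 1.** *Let $Q,Q'$ belong to the same family of Definition 1. Let $f$ have profile $\pi$, let $h$ be any classifier, and put*

$$
B=\{x:\|Q_{f(x)}-Q'_{h(x)}\|_\infty>\gamma/4\}.
$$

*The pairs $(i,j)$ with $\|Q_i-Q'_j\|_\infty\le\gamma/4$ form the graph of a partial injection $\sigma$ on $[K]$. Moreover,*

$$
P_s(h\ne f)\ \le\ P_s(B)+M\big(3\iota\,b(P_s(B))\big).\tag{3}
$$

*Proof.* Distinct rows $i,j$ of a matrix in $\mathcal Q_{\rm mix}$ are at $\ell_\infty$ distance at least $\gamma$. This is immediate if either class is column-dominant. If both are row-dominant, it follows from

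$$(Q_{ii}-Q_{ji})+(Q_{jj}-Q_{ij})\ge2\gamma.$$

The triangle inequality now shows that $\sigma$ is a partial injection.

Call class $i$ *unmatched* if $\sigma(i)$ is undefined, and *moved* if $\sigma(i)$ is defined and differs from $i$. An unmatched class lies inside $B$, so there are at most $b(P_s(B))$ of them. Outside $B$ we have $h=\sigma\circ f$, so $h$ errs there only on moved classes.

The moved classes split into cycles of $\sigma$ and maximal paths

$$
i_1\to i_2\to\dots\to i_m\to i_{m+1},
$$

where $i_1,\dots,i_m$ are moved and $i_{m+1}$ is unmatched. Different paths end at different unmatched classes. It suffices to exclude cycles and to prove $m\le3\iota$.

Along a path, set $v_{2t-1}=Q_{i_ti_t}$ and $v_{2t}=Q_{i_ti_{t+1}}$ for $1\le t\le m$. Row $i_{t+1}$ of $Q'$ is within $\gamma/4$ of row $i_t$ of $Q$. This gives four implications.

- (a) If $i_t$ is row-dominant in $Q$, then $v_{2t-1}\ge v_{2t}+\gamma$.
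- (b) If $i_t$ is column-dominant in $Q$ and $t>1$, then $v_{2t-1}\ge v_{2t-2}+\gamma$.
- (c) If $i_{t+1}$ is row-dominant in $Q'$, then $v_{2t}\ge v_{2t-1}+\gamma/2$.
- (d) If $i_{t+1}$ is column-dominant in $Q'$ and $t<m$, then $v_{2t}\ge v_{2t+1}+\gamma/2$.

On a cycle, the same implications hold with cyclic indices and no restriction on $t$. Every term would then exceed a neighbor, which is impossible for the smallest term. So there are no cycles.

For $\mathcal Q_{\rm row}$, (a) and (c) conflict at $t=1$, so no class is moved. For $\mathcal Q_{\rm col}$ and $m\ge2$, (d) at $t=1$ conflicts with (b) at $t=2$, so $m\le1$.

For $\mathcal Q_{\rm mix}$, each of $v_2,\dots,v_{2m-1}$ exceeds a neighbor by at least $\gamma/2$. Start at $v_m$ and repeatedly step to such a neighbor. The walk cannot turn back, so it reaches an end after at least $m-1$ steps. All terms lie in $[0,1]$, whence $m\le1+2/\gamma\le3\iota$. ∎

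**Theorem 4.** *Suppose that $Q\in\mathcal Q_{\rm mix}$ and that every class has positive source mass.*

1. *The law of $(x,\tilde y)$ determines $Q$ within $\mathcal Q_{\rm mix}$, and determines $f$ up to a $P_s$-null set.*
2. *For $k=\lceil1/\gamma\rceil$, the identity is the unique permutation minimizing $\sum_i(1-Q_{i\sigma(i)})^k$.*

*Proof.* If $(h,Q')$ induces the same law as $(f,Q)$, then $P_s(B)=0$ in Lemma 1. Since $b(0)=0$, we get $h=f$ almost surely, and then $Q'=Q$.

For the second claim, let $\psi(v)=(1-v)^k$. If $v\ge v'+\gamma$ with $v,v'\in[0,1]$, then $1-v\le(1-\gamma)(1-v')$. Hence $\psi(v)\le\psi(v')/e$ and $\psi(v')>0$.

Fix $\sigma\ne\mathrm{id}$. Charge each $i$ with $\sigma(i)\neq i$ to the entry $Q_{i\sigma(i)}$ if $i$ is row-dominant, and to $Q_{\sigma^{-1}(i)\,i}$ otherwise. Each entry is charged at most twice. Therefore

$$
\sum_{\sigma(i)\ne i}\psi(Q_{ii})\ \le\ \frac2e\sum_{\sigma(i)\ne i}\psi(Q_{i\sigma(i)})\ <\ \sum_{\sigma(i)\ne i}\psi(Q_{i\sigma(i)}).\qquad∎
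$$

**Remark 3.** Given all rows of $Q$ in unknown order, one assignment problem recovers their names. Part 2 also shows that

$$S(h)=-\sum_j\big(1-K\Pr[h(x)=\tilde y=j]\big)^k$$

is a valid score of order $k=\lceil1/\gamma\rceil$. For $K>\gamma^{-1/2}$, the least valid order thus lies between constant multiples of $\gamma^{-1/2}$ and $\gamma^{-1}$.

## 7 Constrained Least Squares: A Rate-Optimal Approach

### 7.1 The estimator

Lemma 1 suggests fitting the classifier and the transition matrix together, with dominance as a constraint:

$$
(\hat h,\hat Q)\in\arg\min_{h\in\mathcal H,\ Q'\in\mathcal Q}\ \sum_{l=1}^n\big\|e_{\tilde y_l}-Q'_{h(x_l)}\big\|_2^2.\tag{4}
$$

A minimizer exists because $\mathcal Q$ is compact and the sample has finitely many labelings. The estimator needs $\mathcal Q$, including its gap. It does not use $\pi$, $\Lambda$ or the target data. We make no claim about its running time.

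### 7.2 A matching generalization bound

**Theorem 5.** *Let $K\ge3$, and let $\mathcal H$ have log-capacity $d\ge K\ln K$. On every instance of Problem 1, with probability at least $1-e^{-d}$, the estimator (4) satisfies*

$$
P_t(\hat h\ne f)\le3\,\Phi(3300\,\varepsilon).
$$

*Proof (sketch).* The fitted noisy-label laws have total squared error $O(d)$ on the sample. Fitting the $K^2$ entries of $\hat Q$ contributes only $O(K)$, because each noisy label has total variance at most one. Hence the set $B$ of Lemma 1 has mass $O(\varepsilon)$, and (3) applies. ∎

Define the *optimal error* $\mathcal E$ as the infimum of the target errors that can be guaranteed with probability $9/10$, for every $\mathcal H$ of log-capacity $d$ and every instance of Problem 1.

**Corollary 2 (Minimax rate for WUDA).** *Under (2), for each of the three families,*

$$
\tfrac1{144}\,\Phi(\varepsilon/384)\ \le\ \mathcal E\ \le\ 3\,\Phi(3300\,\varepsilon).
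$$

*For balanced classes, up to absolute constants,*

$$
\mathcal E\asymp
\begin{cases}
\min\{1,\ (1+\iota)\Lambda d/(\gamma^2n)\}, & n\le dK/(384\gamma^2),\\[2pt]
\min\{1,\ \Lambda d/(\gamma^2n)\}, & n>3300\,dK/\gamma^2.
\end{cases}
$$

*Proof.* Combine Theorems 2 and 5, noting that $e^{-d}\le1/27$. For balanced classes, $M(s)=\min\{1,s/K\}$ and $b(z)=\min\{K,\lfloor Kz\rfloor\}$. Finally, $\lfloor Kz\rfloor$ is zero when $Kz<1$ and lies in $[Kz/2,Kz]$ otherwise. ∎

**Remark 4.** The separation is larger for long-tailed data. Take $K\ge6$, $\Lambda=1$ and $\pi_i\propto(i+1)^{-2}$. Under row dominance, $O(d/\gamma^2)$ examples achieve any fixed positive error. Under column or mixed dominance, the optimal error stays above an absolute constant until $n$ is of order $dK^2/\gamma^2$.

**Remark 5.** The lower bound for $\mathcal Q_{\rm row}$ uses a symmetric matrix. The narrow reading of the assumption therefore has the same rate as row dominance.

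## 8 Comparison to Related Works

**Relations to Butterfly.** Theorem 4 proves that WUDA is solvable in principle under the broad reading, for deterministic labels and $P_t\le\Lambda P_s$, provided that all classes occur in the source. Theorem 1 shows that the last proviso is necessary. The generalization bound of [1] is conditional on accurate sample selection. Theorem 5 needs no such condition, and Corollary 1 gives a regime where no algorithm can meet it.

**Relations to binary label noise.** The closest earlier appearance of the rare-class effect that we know is in Blum and Mitchell [6]. Their guarantee for flip rates summing to less than one depends on the mass of the smaller class. The rate $d/(\gamma^2n)$ is the familiar one for bounded noise [18]. The renaming chains, the rate $d/(\gamma^3n)$ and the dependence on the whole profile are multiclass effects that those results do not cover.

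**Relations to standard techniques.** Examining an extreme edge of an alternating cycle, and replacing a bottleneck objective by rapidly varying costs, are classical ideas in assignment theory [19]. Theorem 2 uses Assouad's method and the second-moment bound for mixtures [20], [21]. Theorem 3 reduces a degree bound to one variable, in the manner of Minsky and Papert [22].

## 9 Conclusions

For deterministic labels, dominance in the row or the column identifies the true classifier once every class is present in the source. Its statistical cost depends on how many names one unobserved class can change. This number gives the minimax rate of WUDA under conditions (2).

Three questions remain open: the exact exponent in Remark 3, the rates for particular hypothesis classes such as linear classifiers, and an efficient naming procedure that attains (3) when some rows are missing or wrong.

## References

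[1] F. Liu, J. Lu, B. Han, G. Niu, G. Zhang, and M. Sugiyama, "Butterfly: One-step approach towards wildly unsupervised domain adaptation," arXiv:1905.07720.

[2] A. Ghosh, H. Kumar, and P. S. Sastry, "Robust loss functions under label noise for deep neural networks," *AAAI*, 2017.

[3] P. Chen, J. Ye, G. Chen, J. Zhao, and P.-A. Heng, "Robustness of accuracy metric and its inspirations in learning with noisy labels," *AAAI*, 2021.

[4] X.-J. Gui, W. Wang, and Z.-H. Tian, "Towards understanding deep learning from noisy labels with small-loss criterion," arXiv:2106.09291.

[5] T. Liu and D. Tao, "Classification with noisy labels by importance reweighting," *IEEE TPAMI*, 2016.

[6] A. Blum and T. Mitchell, "Combining labeled and unlabeled data with co-training," *COLT*, 1998.

[7] C. Scott, G. Blanchard, and G. Handy, "Classification with asymmetric label noise: Consistency and maximal denoising," *COLT*, 2013.

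[8] G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu, "Making deep neural networks robust to label noise: A loss correction approach," *CVPR*, 2017.

[9] J. Katz-Samuels, G. Blanchard, and C. Scott, "Decontamination of mutual contamination models," *JMLR*, 2019.

[10] X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama, "Provably end-to-end label-noise learning without anchor points," *ICML*, 2021.

[11] C. Nguyen, T.-T. Do, and G. Carneiro, "Towards the identifiability in noisy label learning: A multinomial mixture modelling approach," arXiv:2301.01405.

[12] X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott, "Estimation of the label-noise transition matrix with performance guarantees via selective classification," arXiv:2609.39829.

[13] S. Bakshi and S. Maity, "Bayes classifier cannot be learned from noisy responses with unknown noise rates," arXiv:2304.06574.

[14] Y. Zhu, J. Zhang, A. Gangrade, and C. Scott, "Label noise: Ignorance is bliss," arXiv:2411.00079.

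[15] X. Yu, T. Liu, M. Gong, K. Zhang, K. Batmanghelich, and D. Tao, "Transfer learning with label noise," arXiv:1707.09724.

[16] Y. Shu, Z. Cao, M. Long, and J. Wang, "Transferable curriculum for weakly-supervised domain adaptation," *AAAI*, 2019.

[17] Z. Han, X.-J. Gui, C. Cui, and Y. Yin, "Towards accurate and robust domain adaptation under noisy environments," arXiv:2004.12529.

[18] P. Massart and É. Nédélec, "Risk bounds for statistical learning," *Annals of Statistics*, 2006.

[19] R. Burkard, M. Dell'Amico, and S. Martello, *Assignment Problems*. SIAM, 2009.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] Y. Ingster and I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[22] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[23] M. Anthony and J. Shawe-Taylor, "A result of Vapnik with applications," *Discrete Applied Mathematics*, 1993.

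## Appendix A: Proofs

### A.1 Proof of Theorem 2

Put $z=\varepsilon/384$. We use the following form of Assouad's argument.

**Lemma 2.** *Fix $P_s$ and disjoint sets $G_g$ with union $G$ of positive mass. Draw an instance from independent parameters, one for each $g$, where parameter $g$ includes a fair bit $\omega_g$. Assume that:*

- *on $G_g$, the labeling depends only on $\omega_g$, and flipping $\omega_g$ changes it at every point;*
- *given the other parameters, the laws of the source sample under $\omega_g=0$ and $\omega_g=1$ are within total variation $1/2$.*

*Then there is a fixed $P_t\le\Lambda P_s$ for which every learner has target error at least $\frac18\min\{1,\Lambda P_s(G)\}$ with probability at least $1/7$.*

*Proof.* Let $dP_t/dP_s$ equal $\min\{\Lambda,1/P_s(G)\}$ on $G$, and the normalizing constant, which is at most one, elsewhere. Target data are independent of the parameters.

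By the two-point testing bound, each $x\in G$ is misclassified with probability at least $(1-\frac12)/2=\frac14$. The misclassified fraction of $G$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. ∎

We give two constructions. In each, $\mathcal H$ consists of all labelings that the construction can produce.

**Construction 1: swapped labels.** Pair the classes as $(1,2),(3,4),\dots$. On each pair, let $Q$ have diagonal entries $(1+\gamma)/2$ and off-diagonal entries $(1-\gamma)/2$. An unpaired class is uncorrupted. This symmetric matrix lies in all three families.

We have $\sum_j\pi_{2j}\ge(1-\pi_1)/2\ge1/4$. So we can choose $u_j\in[0,\pi_{2j}]$ with sum $\mu=\min\{1/4,\varepsilon/32\}$. Split each positive $u_j$ into $\lceil16\gamma^2nu_j\rceil$ equal parts.

For a part of size $w\le1/(16\gamma^2n)$, create a set $G_g$ of two atoms, each of mass $w$. They carry the labels $2j-1$ and $2j$ in an order chosen by $\omega_g$. Put the remaining mass of each class on an atom with a fixed label. The profile is always $\pi$.

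There are at most $K/2+16\gamma^2n\mu\le d$ bits, so $|\mathcal H|\le e^d$. Flipping one bit gives a Kullback–Leibler divergence of

$$
2nw\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le6nw\gamma^2\le\frac38.
$$

By Pinsker's inequality, the total variation is below $1/2$. Lemma 2 applies with

$$
P_s(G)=2\mu=\min\{1/2,\ \varepsilon/16\}.\tag{5}
$$

**Construction 2: hidden classes.** This is needed only when $\iota\ge1$ and $b(z)\ge1$.

*Step 1: allocating the classes.* Let $m_0=1$ for $\mathcal Q_{\rm col}$ and $m_0=\lfloor1/(6\gamma)\rfloor$ for $\mathcal Q_{\rm mix}$. In the second case $m_0\ge2$ and $\iota\le6(m_0+1)$. Thus $\iota\le9m_0$ in both cases. Put

$$
b'=\min\{b(z),\lfloor K/3\rfloor\},\qquad s=\min\{m_0b',\ K-2b'\}.
$$

Then $b'\le s\le m_0b'$. Form $b'$ groups, each containing:

- one of the $b'$ lightest classes, called its *rare class*;
- one of the next $b'$ lightest classes, called its *host*;
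- between $1$ and $m_0$ of the $s$ heaviest classes, called its *chain*.

Use all $s$ heavy classes. Each remaining class is an atom with a fixed, uncorrupted label. Different groups use disjoint sets of labels.

If $b'=b(z)$, then $s\ge\min\{\iota b(z)/9,K/3\}$. Otherwise, $s\ge\lfloor K/3\rfloor\ge K/5$. In either case $s\ge\frac19\min\{\iota b(z),K\}$. Since $M(j)/j$ is nonincreasing and $M$ is nondecreasing,

$$
M(s)\ge\tfrac19M(\iota\,b(z)).\tag{6}
$$

*Step 2: defining one group.* Let its chain have $m$ classes, and call its labels $0,\dots,m,*$. Represent the chain by atoms $a_1,\dots,a_m$ with the allocated masses, and let $G_g$ be the set of these atoms. Give $a_i$ the law $(\dagger)$, now with

$$
v_t=\tfrac13+\gamma\min\{t,\ 2m+1-t\},\qquad1\le t\le2m.
$$

The entry at $*$ lies in $[\frac13-2m\gamma,\frac13-2\gamma]\subseteq[0,\frac13-2\gamma]$.

Let $p\le p'$ be the masses of the rare class and the host. Put

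$$\theta=\frac p{p+p'}\le\frac12,\qquad N=\big\lceil4e^{96\gamma^2np}\big\rceil.$$

The two classes share a region $Z=[0,1]^N$, on which $P_s$ is uniform with total mass $p+p'$. The parameter of the group is a uniform pair $(\omega,\ell)\in\{0,1\}\times[N]$. The rare class is $\{x\in Z:x_\ell<\theta\}$, and the host is the rest of $Z$.

The host always has label $*$. If $\omega=0$, the rare class has label $0$ and $a_i$ has label $i$. If $\omega=1$, the rare class has label $m$ and $a_i$ has label $i-1$. The profile is $\pi$ in every case. Finally, let

$$
u=\tfrac13(e_0+e_m+e_*),\qquad\delta_0=4\gamma(e_0-e_*),\qquad\delta_1=4\gamma(e_m-e_*).
$$

The rare class has noisy-label law $u+(1-\theta)\delta_\omega$, and the host has law $u-\theta\delta_\omega$. Both are probability vectors because $\gamma\le1/12$.

*Step 3: checking dominance.* Reversing the chain and the labels $0,\dots,m$ exchanges the two values of $\omega$. So it suffices to take $\omega=0$.

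- In column $0$, the diagonal entry is at least $\frac13+2\gamma$. The other entries are at most $v_1=\frac13+\gamma$.
- In column $*$, the diagonal entry is $\frac13+4\theta\gamma$. The rare class's entry is smaller by $4\gamma$, and the chain entries are at most $\frac13-2\gamma$.
- If $2i\le m$, then $v_{2i}=v_{2i-1}+\gamma$, so class $i\ge1$ is row-dominant.
- If $m<2i<2m$, then $v_{2i}=v_{2i+1}+\gamma$. These are the only nonzero entries of column $i$, so class $i$ is column-dominant.
- In column $m$, the diagonal entry is $v_{2m}=\frac13+\gamma$. The other nonzero entries equal $\frac13$.

Hence $Q\in\mathcal Q_{\rm mix}$. If all chains have length one, the third case never occurs and $Q\in\mathcal Q_{\rm col}$.

*Step 4: counting hypotheses.* The rare classes have total mass at most $z$, and $96\gamma^2nz=d/4$. Each group has $2N\le10e^{96\gamma^2np}$ parameter values. Using $d\ge K\ln3$, we obtain

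$$
\ln|\mathcal H|\le\frac K3\ln10+\frac d4\le d.
$$

*Step 5: hiding the bit.* Fix the parameters of all other groups. Let $R$ be the law of one source pair after the noisy-label law on $Z$ is replaced by $u$. The noisy-label laws on the chain do not depend on $(\omega,\ell)$, so neither does $R$.

Relative to $R$, the true law has density

$$
W_{\omega,\ell}(x,j)=1+3\cdot\mathbf 1[x\in Z]\,\big(\mathbf 1[x_\ell<\theta]-\theta\big)\,\delta_\omega(j).
$$

The coordinates of $Z$ are independent, so $\mathbb E_RW_{\omega,\ell}W_{\omega,\ell'}=1$ for $\ell\ne\ell'$. Also,

$$
\mathbb E_RW_{\omega,\ell}^2=1+3(p+p')\theta(1-\theta)\|\delta_\omega\|_2^2\le1+96\gamma^2p.
$$

Let $\mathbb P_\omega$ be the law of the $n$ source pairs, averaged over $\ell$. Expanding its second moment gives

$$
\chi^2(\mathbb P_\omega\,\|\,R^{\otimes n})\le\frac{(1+96\gamma^2p)^n-1}{N}\le\frac{e^{96\gamma^2np}}N\le\frac14.\tag{7}
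$$

Total variation is at most $\frac12\sqrt{\chi^2}$. Thus $\mathbb P_0$ and $\mathbb P_1$ are each within $1/4$ of $R^{\otimes n}$, and within $1/2$ of each other. Lemma 2 applies with $P_s(G)=M(s)$.

**Combining the constructions.** Choose the one with the larger $P_s(G)$. By (5) and (6),

$$
P_s(G)\ge\min\Big\{\frac12,\ \frac{z+M(\iota b(z))}{18}\Big\}.
$$

Lemma 2 gives target error at least $\Phi(z)/144$ with probability at least $1/7$ for a random instance, and hence for some fixed instance. The marginals are the same in all instances, so revealing them changes nothing. ∎

### A.2 Proof of Corollary 1

Use one group of Construction 2, with $m=1$, $p=\pi_K$ and $N=\lfloor e^d/2\rfloor\ge e^d/3$. There are $2N\le e^d$ instances. Let $P_t$ be concentrated on the chain atom, whose source mass is $\pi_1\ge1/\Lambda$.

Since $96\gamma^2np\le d/4$, the calculation in (7) gives $\chi^2\le3e^{-3d/4}$. Therefore $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt3\,e^{-3d/8}$.

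For any fixed selection and pseudo-labeling, the values of $\rho_{01}^t$ under $\omega=0$ and $\omega=1$ sum to at least one. The average of $\mathbb E\rho_{01}^t$ over the instances is thus at least

$$\tfrac12\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big)\ge\tfrac12-e^{-3d/8}.\qquad∎$$

### A.3 Proof of Theorem 5

*Step 1: error on the sample.* Condition on $x_1,\dots,x_n$. In $(\mathbb R^K)^n$, define

$$
q=(Q_{f(x_l)})_l,\qquad\hat q=(\hat Q_{\hat h(x_l)})_l,\qquad\xi=(e_{\tilde y_l})_l-q.
$$

The vectors $\xi_l$ are independent and centered, with $\mathbb E\|\xi_l\|^2\le1$. Since $(f,Q)$ is feasible in (4),

$$\|\hat q-q\|^2\le2\langle\xi,\hat q-q\rangle.$$

For $h\in\mathcal H$, let $V_h$ consist of the sequences that are constant on each cell $I_j=\{l:h(x_l)=j\}$. Let $\Pi_h$ be the orthogonal projection onto $V_h+\operatorname{span}(q)$. Since $\hat q-q$ lies in the range of $\Pi_{\hat h}$,

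$$
\|\hat q-q\|\le2\|\Pi_{\hat h}\xi\|.\tag{8}
$$

For fixed $h$, we have $\|\Pi_h\xi\|^2=Y_0^2+\sum_jY_j^2$, where the sum runs over nonempty cells and

$$
Y_j=|I_j|^{-1/2}\Big\|\sum_{l\in I_j}\xi_l\Big\|,\qquad Y_0=\langle w,\xi\rangle.
$$

Here $w$ is the normalized component of $q$ orthogonal to $V_h$, or zero if that component vanishes.

For $j\ge1$, $\mathbb EY_j\le1$, and changing one label in $I_j$ changes $Y_j$ by at most $\sqrt{2/|I_j|}$. McDiarmid's inequality gives $\Pr[Y_j\ge1+t]\le e^{-t^2}$. Since $Y_j^2\le2+2(Y_j-1)_+^2$, it follows that $\mathbb Ee^{Y_j^2/4}\le2\sqrt e\le4$. The cells are independent, so

$$
\Pr\Big[\sum_jY_j^2\ge20d\Big]\le4^Ke^{-5d}\le e^{-3d}.
$$

The $l$-th summand of $Y_0$ has range at most $\sqrt2\|w_l\|$. Hoeffding's inequality therefore gives $\Pr[Y_0^2\ge5d]\le2e^{-5d}$.

Take a union bound over the at most $e^d$ labelings of the sample and apply (8). With probability at least $1-2e^{-2d}$, we get $\|\hat q-q\|^2\le100d$.

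Let $B$ be the set in Lemma 1 for $(\hat h,\hat Q)$, and let $P_n$ be the empirical source measure. Each sample point in $B$ contributes more than $\gamma^2/16$ to $\|\hat q-q\|^2$. Hence $P_n(B)\le1600\,\varepsilon$.

*Step 2: error on the source.* We use Vapnik's relative deviation inequality [23]. If a class of sets has at most $S$ traces on any $2n$ points, then with probability at least $1-4Se^{-n\eta^2/4}$, every set $A$ in the class satisfies

$$
P_s(A)-P_n(A)\le\eta\sqrt{P_s(A)}.
$$

This inequality implies $P_s(A)\le2P_n(A)+\eta^2$.

By Lemma 1, $B$ has the form $\{x:(f(x),h(x))\notin\operatorname{graph}\sigma\}$ for some $h\in\mathcal H$ and some partial injection $\sigma$. Such sets have at most $e^d(K+1)^K\le e^{3d}$ traces. Take $\eta^2=20d/n$. Except with additional probability $4e^{-2d}$,

$$
P_s(B)\le3200\,\varepsilon+20d/n\le3300\,\varepsilon.
$$

The total failure probability is at most $6e^{-2d}\le e^{-d}$.

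*Step 3: error on the target.* Put $z=3300\,\varepsilon$. The functions $b$ and $M$ are nondecreasing, and $M(3s)\le3M(s)$. Lemma 1 and $P_t\le\Lambda P_s$ now give

$$
P_t(\hat h\ne f)\le\min\big\{1,\ \Lambda\big(z+3M(\iota\,b(z))\big)\big\}\le3\,\Phi(z).\qquad∎
$$
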